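# One-Dimensional Rates for Restoring Low-Rank Images With a Reweighted Nuclear Norm and a Deep Prior

Claude

*Autonomous unpublished manuscript*

***Abstract*—An untrained neural network combined with a reweighted nuclear norm has been observed to restore images better than either prior alone. We prove a polynomial gain of this kind. A suitably tuned reweighting leaves the network with only the noise tangent to the low-rank set, and removing that noise is a one-dimensional problem. Consider an $n\times n$ image of fixed rank whose nonzero singular values stay away from zero. It is observed at $m\asymp n^2$ random pixels under median-unbiased noise with a quadratic margin, which may include a majority of salt-and-pepper outliers. For any generator that can represent the image, the error of a global minimizer is controlled by the one-dimensional complexity of the convex hull of the generator's rows and columns. For wide generators in the kernel regime, subgradient descent attains the minimax rate $m^{-2s/(2s+1)}$ on images of Sobolev order $s>1/2$, up to the order of the kernel, when the noise has a bounded density near zero. The averaged error stays $O(m^{-1/2})$ however long training continues. In Gaussian denoising with the squared loss, the minimax rate is missed by a power of $m$ by each prior alone, and by infinite-width training with any convex penalty on the singular values.**

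***Index Terms*—Image restoration, reweighted nuclear norm, deep image prior, outliers, early stopping, minimax rate.**

## I. INTRODUCTION

Restoring an image from incomplete and corrupted pixels requires prior information. A low-rank prior describes correlations between distant rows and columns. It is often imposed by a weighted nuclear norm, which penalizes small singular values more heavily than large ones [2]. A deep image prior (DIP) describes local regularity through the architecture of an untrained network [3].

Chen, Jiang, Liu and Haardt [1] combined the two. They fit a network with an $\ell_1$ loss and penalize the singular values $\sigma_i$ of its output with weights proportional to $(\sigma_i+\varepsilon)^{p-1}$. In their experiments the combination is more accurate than either prior and is much less prone to overfitting. Their analysis covers only the variants without a network.

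Each prior has its own theory. With $m$ noisy pixels of an $n\times n$ image of rank $r$, nuclear norm methods have mean squared error of order $rn/m$ up to logarithms, also with robust losses [4], [5]. Concave penalties reduce the bias [6], [7], but this rate is already minimax. Wide generators behave like kernel smoothers and must be stopped early [8]. On images of smoothness $s$, such smoothers have the two-dimensional rate $m^{-s/(s+1)}$.

It is not clear that the two gains should compound. Oymak *et al.* [9] showed that, for recovery from generic measurements, a combination of norms is essentially no better than the best single norm. The completion guarantee of [10] for fused low-rank and total variation regularization still needs order $rn$ samples. Gains are known for particular explicit structures. Koltchinskii and Rangel [11] obtained the exponent $2s/(2s+1)$ for smooth low-rank matrices with bounded responses. Yang, Ma and Buja [12] treated sparse low-rank denoising, and Kümmerle and Maly [13] proved local convergence of reweighted least squares for row-sparse low-rank matrices. We are not aware of a corresponding result for a deep prior.

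Our main contributions are as follows. Except where stated, the rates concern images of fixed rank with nonzero singular values bounded below, and $m\asymp n^2$.

1. For a generator of any depth and width that can represent the image, we bound the error of a global minimizer by the complexity of a one-dimensional regression problem. When the prior is a convex constraint on rows and columns, projected descent attains the same bound. For rows and columns of bounded variation, the error is $m^{-2/3}$ up to a logarithm.

2. For wide generators, we prove an oracle inequality for subgradient descent at every training time. For convolution kernels with polynomial decay, the effective dimension of the deep prior is replaced by its square root. This gives the minimax rate and caps overfitting, without an incoherence assumption.

3. For smooth images with power-law singular values, we find the decay exponent beyond which the low-rank prior yields a polynomial gain.

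4. In Gaussian denoising at infinite width, we show that no convex penalty on the singular values attains the minimax rate. For slowly decaying kernels, no such penalty improves on the rate of the low-rank prior alone.

The proofs use three known devices: the weak convexity argument for concave penalties [6], [14], offset Rademacher complexities [15], and the use of the latter for early stopping [16].

Section II formulates the problem, and Section III treats arbitrary generators. Section IV analyzes training. Section V gives lower bounds, and Section VI concludes. The longer proofs are in the appendices.

*Notations*—Inner products of images and of vectors are averages over entries, so $\|A\|^2=n^{-2}\sum_{ij}A_{ij}^2$. We write $A=\sum_i\sigma_i(A)u_iv_i^T$ with $u_i$ and $v_i$ orthonormal in this sense. The norms $\|A\|_*$ and $\|A\|_{\rm op}$ are the sum and the maximum of these $\sigma_i$. If $P_U$ and $P_V$ project onto the column and row spaces of $A$, then $P_A^\perp B=(I-P_U)B(I-P_V)$, and $P_A=I-P_A^\perp$ projects onto the tangent space at $A$. For a discrete frequency $k$, let $|k|=\max(|k_1|,|k_2|)$. The projection $\Pi_L$ keeps the frequencies with $|k|\le L$. It filters rows and columns separately, so it does not increase the rank. A *scanline* is a row or a column. Parameter vectors have the Euclidean norm $|\cdot|$. Constants $c,C>0$ do not depend on $n$, $m$ or the training time.

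## II. PROBLEM FORMULATION

### A. Observation Models

The unknown image $X$ has entries in $(-1,1)$.

*Model I (missing pixels and outliers).* We observe $m\ge2$ independent, identically distributed pairs $(\omega_l,y_l)$, where $\omega_l$ is a uniform pixel. For some fixed $\gamma\in(0,1]$,

$$
\mathbb E\big[\,|x-y|-|X_\omega-y|\ \big|\ \omega\big]\ge\gamma(x-X_\omega)^2\quad\text{for }|x|\le1. \tag{1}
$$

No moments of $y$ are needed. Condition (1) holds for symmetric additive noise whose density is bounded below near zero, such as a centered Gaussian mixture. It also holds, with or without such noise, when each value is replaced by a random sign with any fixed probability less than one. The data term is

$$
F(B)=\frac1m\sum_l|B_{\omega_l}-y_l|+\big\|(|B|-1)_+\big\|^2 .
$$

The second summand acts entrywise and vanishes on the intensity range.

*Model II (Gaussian denoising).* We observe $Y=X+Z$ with independent standard Gaussian entries in $Z$. Here $m=n^2$, $\gamma=1$ and $F(B)=\frac12\|B-Y\|^2$.

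In both models $F$ is convex and

$$
\mathcal E(B):=\mathbb E[F(B)-F(X)]\ge\tfrac\gamma2\|B-X\|^2\quad\text{for all }B. \tag{2}
$$

To see this in Model I, let $\bar x$ be $x$ clipped to $[-1,1]$. By convexity, the left side of (1) at $x$ is at least its value at $\bar x$. Moreover, $\gamma(\bar x-X_\omega)^2+(x-\bar x)^2\ge\frac\gamma2(x-X_\omega)^2$.

### B. Reweighted Low-Rank Model With Deep Prior

Choose an integer $L\ge1$ such that $\bar L=\min(2L+1,n)$ satisfies $\bar L\log m\le m$. The default is $L=n$, for which $\Pi_L=I$. With $C_0$ a large absolute constant and $0\le p\le1$, set

$$
\tau=C_0\sqrt{\frac{\bar L\log m}{m}},\qquad \beta=\frac{\gamma}{32},\qquad w(\sigma)=\tau\Big(1+\frac{\beta\sigma}{\tau}\Big)^{p-1}. \tag{3}
$$

These are the weights of [1], except that $\varepsilon=\tau/\beta$ is set at the noise level. For a generator $f_\theta$, we consider

$$
\min_\theta\ \Phi(f_\theta),\qquad \Phi=F+R,\qquad R(B)=\sum_i\int_0^{\sigma_i(B)}w(\sigma)\,d\sigma . \tag{4}
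$$

Freezing the weights at the current image $B$ gives the direction

$$
G(B)\in\partial F(B)+W(B),\qquad W(B)=\sum_iw(\sigma_i(B))\,u_iv_i^T .
$$

For an image $A$ of rank $r$, the bias of the penalty is

$$
b(A)^2:=\sum_{i\le r}w(\sigma_i(A))^2\le\min\Big\{r\tau^2,\ C\tau^{4-2p}\sum_{i\le r}\sigma_i(A)^{2p-2}\Big\}. \tag{5}
$$

Thus $p<1$ makes the bias much smaller than $\tau^2$ when the singular values are large, although the weight at zero is still $\tau$.

## III. REDUCTION TO ONE DIMENSION

### A. The Noise Left by the Low-Rank Prior

In Model I, define a random image $N$ by $\langle N,B\rangle=m^{-1}\sum_l\epsilon_lB_{\omega_l}$, with independent random signs $\epsilon_l$. In Model II, let $N=Z/2$. In both cases $\mathbb E\langle N,B\rangle^2\le\|B\|^2/m$.

*Lemma 1:* For any images $A$ and $B=A+\Delta$, both $R(B)-R(A)$ and $\langle W(B),\Delta\rangle$ are at least

$$
\tau\|P_A^\perp\Delta\|_*-b(A)\|\Delta\|-\beta\|\Delta\|^2 .
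$$

*Lemma 2:* Fix an image $A$ and a deterministic bounded family of images $B_\iota=A+\Delta_\iota$ and numbers $\Psi_\iota$. Let

$$
N'=P_A\Pi_LN+(I-\Pi_L)N .
$$

There is a random variable $\Upsilon$ with

$$
\mathbb E\Upsilon\le\frac Cm+\mathbb E\sup_\iota\big\{2\langle N',\Delta_\iota\rangle-\beta\|\Delta_\iota\|^2-\Psi_\iota\big\} \tag{6}
$$

such that, for every $\iota$, both $\Gamma=\Phi(B_\iota)-\Phi(A)$ and $\Gamma=\langle G(B_\iota),\Delta_\iota\rangle$ satisfy

$$
\tfrac12\mathcal E(B_\iota)\le\Gamma+\Psi_\iota+\Upsilon+\tfrac32\mathcal E(A)+\frac{b(A)^2}{4\beta}. \tag{7}
$$

*Proof:* See Appendix A for both lemmas. ∎

With the default $L$, we have $N'=P_AN$. The second prior then has to remove only the tangent noise.

### B. Arbitrary Generators

Let $\mathcal C\subset[-1,1]^n$ be closed, convex and symmetric. Let $\mathcal F(\mathcal C)$ be the set of images whose scanlines all lie in $\mathcal C$. With $i_l$ independent and uniform on $\{1,\dots,n\}$, define

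$$
\mathfrak R_m(\mathcal C)=\mathbb E\sup_{z\in\mathcal C}\Big\{\frac1m\sum_l\epsilon_lz_{i_l}-\|z\|^2\Big\}.
$$

This is the offset complexity of estimating a single scanline from all $m$ samples.

*Theorem 1:* Consider Model I with the default $L$, so that $n\log m\le m$. Let $A\in\mathcal F(\mathcal C)$ have rank $r$ and singular vectors $u_i,v_i$. Put

$$
\chi(A)=\sum_{i\le r}\big(\|u_i\|_\infty^2+\|v_i\|_\infty^2\big),\qquad
\delta(A)=\mathcal E(A)+\chi(A)\,\mathfrak R_m(\mathcal C)+b(A)^2+\frac{r^2+1}m .
$$

Then $\chi(A)\le2\sum_{i\le r}\sigma_i(A)^{-2}$, and the following hold with $C$ depending only on $\gamma$.

1. Every estimator $\hat X$ with values in $\mathcal F(\mathcal C)$ satisfies
$$
\mathbb E\|\hat X-X\|^2\le C\delta(A)+C\,\mathbb E\big[\Phi(\hat X)-\Phi(A)\big]_+ .
$$
The last term vanishes for a global minimizer of (4), if the range of the generator contains $A$ and lies in $\mathcal F(\mathcal C)$.

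2. Let $B_0=0$, and let $B_{j+1}$ be the projection of $B_j-G(B_j)/(mn^2)$ onto $\mathcal F(\mathcal C)$. For every $q\ge m^2n^2$,
$$
\frac1q\sum_{j<q}\mathbb E\|B_j-X\|^2\le C\delta(A).
$$

*Proof:* See Appendix B. ∎

An example that allows edges is the set $\mathcal C_V$ of vectors in $[-1,1]^n$ with total variation at most $V$. A circular convolution layer multiplies the largest cyclic variation of a scanline by at most the largest $\ell_1$ norm of its filters, summed over input channels. Biases, ReLU, $\tanh$ and nearest-neighbor upsampling do not increase it. Hence a decoder with a fixed bounded $n_0\times n_0$ input, a $\tanh$ output and a bounded product of filter norms has range in some $\mathcal F(\mathcal C_V)$, whatever its depth and width.

*Corollary 1:* Fix $r$, $V$, $\sigma_0>0$ and $p<2/3$, and let $m\asymp n^2$. If $X\in\mathcal F(\mathcal C_V)$ has rank $r$ and $\sigma_r(X)\ge\sigma_0$, then

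$$
\delta(X)\le Cm^{-2/3}(\log m)^{1/3}.
$$

*Proof:* See Appendix B. ∎

The exponent $2/3$ is the classical one for Lipschitz functions on a line. For Lipschitz images without a rank constraint, the exponent is $1/2$ [17].

## IV. ALGORITHM ANALYSIS

We now turn to generators that can fit every image, so that the deep prior acts only through training. Let $J_\theta$ be the Jacobian returned by backpropagation, and let $\Theta$ be the ball of radius $\rho$ about the initial point $\theta_0$.

> **Algorithm 1: Reweighted training of the deep prior.**
> **Input:** the observations, $\theta_0$, $\rho$, a step size $h$, and the weights (3).
> For $j=0,1,\dots,q-1$:
> 1. Compute the singular value decomposition of $f_{\theta_j}$ and its weights.
> 2. Set $\theta_{j+1}={\rm proj}_\Theta\big(\theta_j-hJ_{\theta_j}^*G(f_{\theta_j})\big)$.
>
> **Output:** $q^{-1}\sum_{j<q}f_{\theta_j}$.

The training time is $t=qh$. We measure the error by

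$$
{\rm err}(t)=\frac1q\sum_{j<q}\mathbb E\|f_{\theta_j}-X\|^2,
$$

which also bounds the risk of the output.

### A. Convergence Analysis

We work in the kernel regime [18].

*Assumption 1:* Write $J=J_{\theta_0}$. For a positive definite operator $\mathcal K$ and all $\theta\in\Theta$,

$$
\|J_\theta\|\le1,\quad\|J_\theta-J\|\le\eta,\quad\|f_\theta-J(\theta-\theta_0)\|\le\eta\rho,\quad\tfrac12\mathcal K\preceq JJ^*\preceq2\mathcal K .
$$

Moreover, $\max(\eta,h)\le[m(n+\rho)^2]^{-1}$.

Let $\|A\|_{\mathcal K}^2=\langle A,\mathcal K^{-1}A\rangle$ and $S_t=t\mathcal K(I+t\mathcal K)^{-1}$.

*Theorem 2:* Consider either model under Assumption 1. For every $q\ge1$ and every image $A$ with $2\|A\|_{\mathcal K}^2\le\rho^2$,

$$
{\rm err}(t)\le C\Big[\mathcal E(A)+\frac{\|A\|_{\mathcal K}^2}{t}+b(A)^2+\frac{1+{\rm tr}(P_AS_t)+{\rm tr}((I-\Pi_L)S_t)}{m}\Big], \tag{8}
$$

where $C$ depends only on $\gamma$.

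*Proof:* See Appendix C. ∎

The first two terms are the usual bias of kernel descent. The variance of a kernel smoother is governed by ${\rm tr}\,S_t$, and that of a low-rank fit by ${\rm tr}\,P_A$. With the default $L$, the bound (8) contains only the trace of their product.

### B. Rates of Restoration

For the rest of the paper, $\mathcal K$ is a circular convolution with eigenvalues

$$
\kappa_k\asymp(1+|k|)^{-2a},\qquad a>1/2. \tag{9}
$$

For $1/2<s\le a$, let $\mathcal X_s$ consist of the images with entries in $(-1,1)$ whose Fourier coefficients satisfy $\sum_k(1+|k|)^{2s}|\hat X_k|^2\le1$.

In this subsection we impose Assumption 1 with $\rho\ge Cn^a$. This radius lets the linearized generator produce every image of norm at most one. We also assume that

$$
\mathcal E(B)\le C\|B-X\|^2\quad\text{for all }B. \tag{10}
$$

This holds in Model II. It holds in Model I if $y$ has a bounded conditional density on a neighborhood of $X_\omega$ of fixed size.

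Take an integer $K\ge1$ and $t\asymp K^{2a}$. The eigenvalues $s_k$ of $S_t$ are of order $\min\{1,K^{2a}(1+|k|)^{-2a}\}$, so their sum along any row or column of frequencies is $O(\min(K,n))$. For $A$ of rank at most $r$, the projection $P_A$ is dominated by the sum of $B\mapsto P_UB$ and $B\mapsto BP_V$. With $e_{k_1}$ the unit Fourier vectors,

$$
{\rm tr}(P_AS_t)\le\sum_ks_k\big(\|P_Ue_{k_1}\|^2+\|P_Ve_{k_2}\|^2\big)\le Cr\min(K,n). \tag{11}
$$

By contrast, ${\rm tr}\,S_t\asymp K^2$ when $a>1$ and $K\le n$. This is the square root mentioned in Section I.

For $X\in\mathcal X_s$, let $X_r$ be its best rank-$r$ approximation and take $A=\Pi_KX_r$. Then

$$
\|A-X\|\le K^{-s}+\|X-X_r\|,\qquad\|A\|_{\mathcal K}\le CK^a\big(K^{-s}+\|X-X_r\|\big).
$$

Theorem 2 therefore gives

$$
{\rm err}(t)\le C\Big[K^{-2s}+\|X-X_r\|^2+b(A)^2+\frac{r\min(K,n)}m+\frac{K^{2a}L^{2-2a}}m\Big]. \tag{12}
$$

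The last term is absent for the default $L$. For other $L$, we require $a>1$.

*Corollary 2:* Fix $r$, $\sigma_0>0$ and $p<2/(2s+1)$. Let $X\in\mathcal X_s$ have rank $r$ and $\sigma_r(X)\ge\sigma_0$. Put $t_*=m^{2a/(2s+1)}$, and let $m$ be large.

1. If $m\asymp n^2$ and $L=n$, then ${\rm err}(t)\le Cm^{-2s/(2s+1)}$ for $t\asymp t_*$.
2. In the same setting, ${\rm err}(t)\le Cm^{-1/2}$ for all $t\ge t_*$.
3. If $a>1$, $s\ge a/(2a-2)$ and $L=\lceil\sqrt m\rceil$, then ${\rm err}(t)\le Cm^{-2s/(2s+1)}$ for $t\asymp t_*$ and every $n$.

*Proof:* In each case $K\gtrsim m^{1/(2s+1)}$, so $\sigma_r(A)\ge\sigma_0/2$. Also $\tau^2\le Cm^{-1/2}\log m$. By (5) and the choice of $p$,

$$
b(A)^2\le C(m^{-1/2}\log m)^{2-p}\le Cm^{-2s/(2s+1)}.
$$

Parts 1 and 2 now follow from (12). For part 3, the condition on $s$ gives $K^{2a}L^{2-2a}\le CK$ when $K\asymp m^{1/(2s+1)}$. ∎

In Model I, part 3 includes $m\ll n$, where most rows contain no observation.

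Natural images are only approximately of low rank. The next result locates the decay of singular values at which the two priors become complementary.

*Corollary 3:* Let $1<s\le a$, $m\asymp n^2$ and $\nu>1/2$. Consider the images $X\in\mathcal X_s$ with $\sigma_i(X)\le i^{-\nu}$ for all $i$.

1. If $\nu>s+1/2$, there are $\xi>0$ and choices of $L$ and $t$ such that ${\rm err}(t)\le Cm^{-s/(s+1)-\xi}$ on this class, for every $p\in[0,1]$.
2. If $\nu\le s+1/2$, every estimator in Model II has risk at least $cm^{-s/(s+1)}$ on some image of the class.

*Proof:* Let $K_0=m^{1/(2s+2)}$, so that $K_0^{-2s}=K_0^2/m=m^{-s/(s+1)}$.

For part 1, choose $\epsilon>0$ with $(1-\epsilon)(2\nu-1)>2s$, and then $\epsilon'>0$ with $2a\epsilon'<(a-1)\epsilon$. Take

$$
r\asymp K_0^{1-\epsilon},\qquad L\asymp K_0^{1+\epsilon/2},\qquad K\asymp K_0^{1+\epsilon'}.
$$

We have $\|X-X_r\|^2\le Cr^{1-2\nu}$ and $b(A)^2\le CrL\log m/m$. Every term of (12) is then smaller than $K_0^{-2s}$ by a power of $m$.

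For part 2, the image $\Pi_KX$ has rank at most $2K+1$. Hence $\sum_{i>2K+1}\sigma_i(X)^2\le K^{-2s}$ on $\mathcal X_s$, which gives $\sigma_i(X)\le Ci^{-s-1/2}$. The class thus contains a fixed multiple of $\mathcal X_s$. In particular, it contains all images whose real Fourier coefficients are $\pm c/\sqrt m$ for $|k|\le K_0$ and zero otherwise. Each coefficient is observed with variance $1/m$, so the Bayes risk under independent signs is at least $cK_0^2/m$. ∎

### C. Complexity Analysis

Assumption 1 holds for a standard nonlinear generator of polynomial width. Identify the pixels with a grid on the unit torus, and use the fixed five-channel input

$$
\varphi(x)=3^{-1/2}(1,\cos2\pi x_1,\sin2\pi x_1,\cos2\pi x_2,\sin2\pi x_2).
$$

Apply a trainable $1\times1$ convolution and a ReLU:

$$
f_\theta(x)=(2H)^{-1/2}\sum_{i=1}^H\big[(\theta_i^T\varphi(x))_+-(\theta_i'^T\varphi(x))_+\big]. \tag{13}
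$$

Initialize $\theta_i=\theta_i'$ as independent standard Gaussian vectors.

*Lemma 3:* If $H\ge{\rm poly}(n,\rho,1/\eta)$, then with probability at least $1-1/n$ the generator (13) satisfies the four displayed conditions of Assumption 1, with a kernel obeying (9) for $a=3/2$.

*Proof:* See Appendix D. ∎

For this network, conditionally on such an initialization, the rates of Corollaries 2 and 3 are reached in polynomially many steps. Each step needs one backpropagation and one singular value decomposition. We have not optimized the polynomials.

## V. COMPARISON WITH OTHER METHODS

We use Model II, so $m=n^2$. Let $R_0$ be a finite convex function of the image that depends only on its singular values. It may depend on $n$. Examples are all multiples of the nuclear norm and of the convex Schatten norms. At infinite width, training with $R_0$ is the flow

$$
\dot B\in-\mathcal K\big(B-Y+\partial R_0(B)\big),\qquad B(0)=0. \tag{14}
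$$

The case $R_0=0$ is the plain DIP. To discard the initial transient, define

$$
{\rm err}_0(t)=\frac2t\int_{t/2}^t\mathbb E\|B(t')-X\|^2\,dt'.
$$

For Algorithm 1, the corresponding average is at most $2\,{\rm err}(t)$.

*Theorem 3:* Assume (9) and $1/2<s\le a$, and put $\zeta=\min\{4a/(4a-1),\,2s\}>1$. For large $n$, each bound below holds for some rank-one $X\in\mathcal X_s$ with $\sigma_1(X)\ge1/4$. The constant $c$ does not depend on the estimator, on $R_0$ or on $t$.

1. Any estimator has risk at least $cm^{-2s/(2s+1)}$.
2. Any estimator that commutes with permutations of the rows has risk at least $cm^{-1/2}$.
3. For $R_0=0$ and any $t>0$, ${\rm err}_0(t)\ge cm^{-s/(s+1)}$.
4. For any $R_0$ and any $t>0$, ${\rm err}_0(t)\ge cm^{-2s/(2s+\zeta)}$.

*Proof:* See Appendix E. ∎

Part 2 covers singular value shrinkage of every kind. Table I collects the exponents.

**TABLE I. Exponent $\alpha$ in the worst-case error $m^{-\alpha}$ for Model II and fixed rank**

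| Method | General | $s=a=3/2$ | $s=a=3/4$ |
|---|---|---|---|
| Low-rank prior alone | $\le1/2$ | $\le1/2$ | $\le1/2$ |
| Deep prior alone | $\le s/(s+1)$ | $\le3/5$ | $\le3/7$ |
| Deep prior with a convex spectral penalty | $\le2s/(2s+\zeta)$ | $\le5/7$ | $\le1/2$ |
| Deep prior with reweighting, $p<2/(2s+1)$ | $2s/(2s+1)$ | $3/4$ | $3/5$ |
| Best possible | $2s/(2s+1)$ | $3/4$ | $3/5$ |

A convex penalty fails because it must be steep enough to suppress the high-frequency noise that leaks through the kernel. By convexity it is then at least as steep on the largest singular value, which biases the image. Reweighting avoids this conflict.

The bound $m^{-1/2}$ for late times in Corollary 2 is sharp for the infinite-width flow. In Model II, the function $\Phi$ is strongly convex because $\beta<1$. The flow therefore converges to its unique minimizer, to which part 2 of Theorem 3 applies. The penalty thus limits overfitting to the level of a low-rank fit, and the optimal rate still needs a stopping time.

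## VI. CONCLUSION

A reweighted nuclear norm reduces the task of a deep prior from an image to a few scanlines. For low-rank images this yields one-dimensional rates, even with missing pixels and outliers. In Gaussian denoising at infinite width, neither prior alone nor a convex spectral penalty attains these rates.

Several limits remain. Theorem 2 concerns subgradient descent in the kernel regime. It does not cover the Adam-based factorized solver of [1] or multichannel images. The stopping time depends on the smoothness. For power-law spectra we prove a polynomial gain but not an optimal rate. Finally, part 4 of Theorem 3 concerns penalized training with the squared loss, and it does not exclude convex methods that use the Fourier basis explicitly.

## APPENDIX A: PROOFS OF LEMMAS 1 AND 2

*Proof of Lemma 1.* Let $Q(B)=\sum_i(\tau-w(\sigma_i(B)))u_iv_i^T$. It is the gradient of $\tau\|\cdot\|_*-R$ [19].

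The odd extension $g$ of $\tau-w$ is $\beta$-Lipschitz. For symmetric matrices $M,M'$ with eigenpairs $(\lambda_i,x_i)$ and $(\lambda_j',x_j')$, the squared Frobenius norm of $g(M)-g(M')$ equals

$$
\sum_{i,j}(g(\lambda_i)-g(\lambda_j'))^2(x_i^Tx_j')^2 .
$$

Applying this to symmetric dilations shows that $Q$ is $\beta$-Lipschitz.

Since $W(B)+Q(B)\in\tau\partial\|B\|_*$, both quantities in the lemma are at least

$$
\tau\|B\|_*-\tau\|A\|_*-\langle Q(A),\Delta\rangle-\beta\|\Delta\|^2 .
$$

Now let $u_i,v_i$, $i\le r$, be the singular vectors of $A$. The subdifferential of the nuclear norm at $A$ gives

$$
\|B\|_*-\|A\|_*\ge\Big\langle\sum_{i\le r}u_iv_i^T,\Delta\Big\rangle+\|P_A^\perp\Delta\|_* .
$$

Finally, $\tau\sum_{i\le r}u_iv_i^T-Q(A)$ has norm $b(A)$. ∎

*Proof of Lemma 2.* Put $O_\iota=\tau\|P_A^\perp\Delta_\iota\|_*+2\beta\|\Delta_\iota\|^2+\Psi_\iota$ and

$$
\Upsilon=\sup_\iota\big\{\mathcal E(B_\iota)-\mathcal E(A)-F(B_\iota)+F(A)-O_\iota\big\}.
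$$

By convexity of $F$ and Lemma 1,

$$
\begin{aligned}
\Gamma&\ge\mathcal E(B_\iota)-\mathcal E(A)-\Upsilon-\Psi_\iota-3\beta\|\Delta_\iota\|^2-b(A)\|\Delta_\iota\|\\
&\ge\mathcal E(B_\iota)-\mathcal E(A)-\Upsilon-\Psi_\iota-4\beta\|\Delta_\iota\|^2-b(A)^2/(4\beta).
\end{aligned}
$$

By (2), $4\beta\|\Delta_\iota\|^2\le\frac12\mathcal E(B_\iota)+\frac12\mathcal E(A)$. This proves (7).

For (6), we use the contraction principle with offsets [20]. It states that, for $\Lambda$-Lipschitz functions $\phi_l$ and any offset $O$,

$$
\mathbb E\sup_\iota\Big\{\sum_l\epsilon_l\phi_l(x_{l\iota})-O_\iota\Big\}\le\mathbb E\sup_\iota\Big\{\Lambda\sum_l\epsilon_lx_{l\iota}-O_\iota\Big\}. \tag{15}
$$

In Model I the range term of $F$ cancels in $\Upsilon$. Symmetrization and (15) give

$$
\mathbb E\Upsilon\le\mathbb E\sup_\iota\{2\langle N,\Delta_\iota\rangle-O_\iota\}.
$$

In Model II this is an identity.

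Write $N=N'+P_A^\perp\Pi_LN$, and let $\mathcal B$ be the event $\{2\|\Pi_LN\|_{\rm op}>\tau\}$. Outside $\mathcal B$, the term $2\langle P_A^\perp\Pi_LN,\Delta\rangle$ is at most $\tau\|P_A^\perp\Delta\|_*$. On $\mathcal B$, it is at most $\beta\|\Delta\|^2+\|\Pi_LN\|^2/\beta$. It remains to show that $\mathbb E[\|\Pi_LN\|^2\mathbf 1_{\mathcal B}]\le C/m$.

In Model I, $\Pi_LN$ is a sum of $m$ independent centered matrices of rank one. Each has norm $\bar L/m$, and their left and right variance parameters equal $\bar L/m$. The matrix Bernstein inequality [21] gives

$$
\Pr(\|\Pi_LN\|_{\rm op}>u)\le2\bar L\exp\Big(-\frac{mu^2}{2\bar L(1+u/3)}\Big).
$$

Thus $\Pr(\mathcal B)\le m^{-8}$ for large $C_0$, while $\|\Pi_LN\|\le\bar L\le m$ up to a constant. In Model II, the same probability bound follows from the norm of an $\bar L\times\bar L$ Gaussian matrix, and $\mathbb E\|N\|^4\le3$. The Cauchy–Schwarz inequality finishes the proof. ∎

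## APPENDIX B: PROOFS OF THEOREM 1 AND COROLLARY 1

*Proof of Theorem 1.* Since $u_i=Av_i/(n\sigma_i)$ and $A$ has entries in $[-1,1]$, we have $\|u_i\|_\infty\le1/\sigma_i$. The same holds for $v_i$, which bounds $\chi(A)$.

Apply Lemma 2 to the family $\mathcal F(\mathcal C)$ with $\Psi=0$. For $\Delta=B-A$, put $z_i=\Delta^Tu_i/n$ and $z_i'=\Delta v_i/n$. Then

$$
P_A\Delta=\sum_{i\le r}u_iz_i^T+\sum_{i\le r}z_i'v_i^T-P_U\Delta P_V .
$$

The vector $z_i$ is a combination of rows of $\Delta$ whose absolute coefficients sum to at most $\|u_i\|=1$. Hence $z_i\in2\mathcal C$, and likewise $z_i'\in2\mathcal C$. Each of $\sum_i\|z_i\|^2$, $\sum_i\|z_i'\|^2$ and $\|P_U\Delta P_V\|^2$ is at most $\|\Delta\|^2$.

Divide the offset $\beta\|\Delta\|^2$ in (6) equally among the three parts. The last part lies in a space of dimension $r^2$ and contributes at most $3r^2/(\beta m)$.

For a term of the first part, let $\Lambda=\|u_i\|_\infty\ge1$. Apply (15) and substitute $z=(6\Lambda/\beta)\tilde z$, noting that $\tilde z\in\mathcal C$. This gives

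$$
\mathbb E\sup_{z\in2\mathcal C}\Big\{2\langle N,u_iz^T\rangle-\frac\beta3\|z\|^2\Big\}\le\frac{12\Lambda^2}{\beta}\,\mathfrak R_m(\mathcal C).
$$

The second part is symmetric. Therefore

$$
\mathbb E\Upsilon\le C\big[\chi(A)\mathfrak R_m(\mathcal C)+(r^2+1)/m\big].
$$

Part 1 follows from (7) and (2).

For part 2, let $h=1/(mn^2)$. On $\mathcal F(\mathcal C)$ we have $\|G\|\le n+\tau\sqrt n\le Cn$. Hence

$$
\|B_{j+1}-A\|^2\le\|B_j-A\|^2-2h\langle G(B_j),B_j-A\rangle+Ch^2n^2 .
$$

Summing shows that the average of $\langle G(B_j),B_j-A\rangle$ is at most $1/(2qh)+Chn^2\le C/m$. Now average (7). ∎

*Proof of Corollary 1.* Split the indices into $K\le n$ nearly equal bins, and let $\bar z$ be the vector of bin averages of $z$. Write $\mathcal L(z)=m^{-1}\sum_l\epsilon_lz_{i_l}$. Then $\|\bar z\|\le\|z\|$ and $\mathbb E\sup\{\mathcal L(\bar z)-\|\bar z\|^2\}\le K/(4m)$.

Expanding $z$ in its jumps gives $|\mathcal L(z-\bar z)|\le2V\max_I|\mathcal L(\mathbf 1_I)|$, where $I$ ranges over the $n$ terminal segments of the bins. Bernstein's inequality and a union bound yield

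$$
\mathfrak R_m(\mathcal C_V)\le\frac K{4m}+CV\Big(\sqrt{\frac{\log m}{mK}}+\frac{\log m}m\Big).
$$

Take $K\asymp(m\log m)^{1/3}$. By (5), $b(X)^2\le C(m^{-1/2}\log m)^{2-p}\le Cm^{-2/3}$. ∎

## APPENDIX C: PROOF OF THEOREM 2

Let $\bar\theta=\theta_0+J^*(JJ^*)^{-1}A$. Then $J(\bar\theta-\theta_0)=A$ and $|\bar\theta-\theta_0|^2\le2\|A\|_{\mathcal K}^2$, so $\bar\theta\in\Theta$. Apply Lemma 2 to the family $f_\theta$, $\theta\in\Theta$, with $\Psi_\theta=|v|^2/(4t)$, where $v=\theta-\bar\theta$.

*Step 1: the noise.* Write $S=S_t$ and $\Delta=f_\theta-A$. Since $\|\Delta-Jv\|\le\eta\rho$,

$$
\langle N',\Delta\rangle\le\|SN'\|\,\|\Delta\|+|J^*(I-S)N'|\,|v|+\eta\rho\|N'\| .
$$

We have $S^2\preceq S$ and $t\mathcal K(I-S)^2\preceq S$. Thus

$$
2\langle N',\Delta\rangle-\beta\|\Delta\|^2-\Psi_\theta\le(\beta^{-1}+8)\langle N',SN'\rangle+2\eta\rho\|N'\| .
$$

The covariance of $N$ is at most $I/m$, so $\mathbb E\|N'\|\le2n$ and

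$$
\mathbb E\langle N',SN'\rangle\le\frac2m\big[{\rm tr}(P_AS)+{\rm tr}((I-\Pi_L)S)\big].
$$

By (6), $\mathbb E\Upsilon$ is at most a constant times the last term of (8).

*Step 2: the descent.* Put $D_j=|\theta_j-\bar\theta|^2$ and $G_j=G(f_{\theta_j})$. Assumption 1 gives

$$
\|J_{\theta_j}(\theta_j-\bar\theta)-(f_{\theta_j}-A)\|\le3\eta\rho .
$$

Since the projection is nonexpansive,

$$
D_{j+1}\le D_j-2h\langle G_j,f_{\theta_j}-A\rangle+6h\eta\rho\|G_j\|+h^2\|G_j\|^2 .
$$

We have $\|f_\theta\|\le2\rho$ and $\|W\|\le\tau\sqrt n$. Hence $\mathbb E\|G_j\|^2\le C(n+\rho)^2$ in both models, and the last two terms have expectation at most $Ch/m$. Inserting (7) gives

$$
\mathbb ED_{j+1}\le\Big(1+\frac h{2t}\Big)\mathbb ED_j-h\,\mathbb E\,\mathcal E(f_{\theta_j})+Ch\,\Omega ,
$$

where $\Omega$ is the bracket in (8).

Multiply by $(1+h/2t)^{-j-1}$, which lies in $[e^{-1/2},1]$ for $j<q$, and sum. We obtain

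$$
\frac1q\sum_{j<q}\mathbb E\,\mathcal E(f_{\theta_j})\le e^{1/2}\big(D_0/t+C\Omega\big).
$$

The theorem follows from $D_0\le2\|A\|_{\mathcal K}^2$ and (2). ∎

## APPENDIX D: PROOF OF LEMMA 3

We have $f_{\theta_0}=0$. Also $|\varphi|=1$, so $\|J_\theta\|\le1$.

*The kernel.* The expected kernel is the convolution with

$$
\psi(u)=\frac{\varsigma(\pi-\arccos\varsigma)}{2\pi},\qquad\varsigma=\frac{1+\cos2\pi u_1+\cos2\pi u_2}3\ge-\frac13 .
$$

Its decay is the familiar one for ReLU kernels [22], and we verify it here. As a power series in $\varsigma$, the function $\psi$ has nonnegative coefficients, infinitely many of which are positive. The Fourier coefficients of $\varsigma^j$ are nonnegative, and they are positive for $|k_1|+|k_2|\le j$. So every Fourier coefficient of $\psi$ is positive.

Away from $u=0$, the function $\psi$ is smooth. Near zero it equals a smooth function, minus $c\|u\|_2$, plus a remainder whose derivatives of order $j\le4$ are $O(\|u\|_2^{3-j})$. The fourth derivatives of the remainder are integrable. Hence the Fourier coefficients are $c'\|k\|_2^{-3}+O(|k|^{-4})$ with $c'>0$. Sampling on the grid adds a nonnegative aliasing term of order $n^{-3}$. This proves (9) with $a=3/2$.

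If $H\ge Cn^6\log n$, Hoeffding's inequality puts every entry of the initial kernel within $cn^{-3}$ of its mean. This gives $\frac12\mathcal K\preceq JJ^*\preceq2\mathcal K$.

*The Jacobian.* Let $u=\eta^2/4$ and $H\ge Cu^{-2}\log n$. With high probability, at every pixel at most a fraction $2u$ of the units have initial preactivation in $[-u,u]$. Any other unit must move by more than $u$ to change sign, and at most $\rho^2/u^2$ units can do so within $\Theta$. Therefore

$$
\|J_\theta-J\|^2\le2u+\frac{\rho^2}{2Hu^2}\le\eta^2
$$

once $H\ge C\rho^2\eta^{-6}$. Integrating along the segment from $\theta_0$ to $\theta$ gives the remaining condition. ∎

## APPENDIX E: PROOF OF THEOREM 3

*Part 1.* Let $K\asymp m^{1/(2s+1)}$. Take $X=(\frac14\mathbf 1+z)\mathbf 1^T$, where $z$ has independent coefficients $\pm c/\sqrt m$ on the first $K$ nonconstant cosines. For small $c$ and large $n$, these images are in the class. Each coefficient is observed with variance $1/m$, so the Bayes risk is at least $c'K/m$.

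*Part 2.* Take $X=z\mathbf 1^T$ with $z_i=\frac14+2^{-s-3}\sin(2\pi i/n)$. Among the rows $i\le n/8$, choose at least $cn$ disjoint pairs at distance $\lfloor\sqrt n\rfloor$. Swapping one pair changes the image by a squared norm of order $n^{-2}$. It changes the law of $Y$ by a bounded Kullback–Leibler divergence. By Assouad's lemma [17], the average risk over all swaps is at least $c/n$. By equivariance, this average equals the risk at $X$.

*Parts 3 and 4.* Choose the frequencies as follows:

- for part 3, $K=L=\lfloor m^{1/(2s+2)}\rfloor$;
- for part 4, $K=\lfloor m^{1/(2s+\zeta)}\rfloor$ and $L=\lfloor K^\zeta/3\rfloor$.

For large $n$, both $K$ and $L$ are below $n/2$. Let $E=\mathbf 1\mathbf 1^T$, and let $\phi$ be the unit-norm cosine of frequency $(K,0)$. Put $d=\frac14(1+K)^{-s}$. The three images $E/4$ and $E/4\pm d\phi$ are in the class. Suppose that ${\rm err}_0(t)\le\epsilon^2K^{-2s}$ for all three. We derive a contradiction for a small constant $\epsilon$.

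*Step 1: the time is long.* Run (14) for $E/4\pm d\phi$ with the same noise, and let $D$ be the difference of the two solutions. Monotonicity of $\partial R_0$ gives

$$
\frac12\frac{\rm d}{{\rm d}t}\|D\|_{\mathcal K}^2\le-\|D\|^2+2d\|D\|\le d^2 .
$$

Hence $\langle\phi,D\rangle^2\le2t\kappa_{(K,0)}d^2$ up to time $t$. If $t\kappa_{(K,0)}\le1/2$, then $\|D-2d\phi\|\ge d$ throughout. One of the two errors is then at least $d^2/4$, which is a contradiction. Thus $t\ge cK^{2a}$.

*Step 2: the penalty must cancel the noise.* Now let $X=E/4$, $\Delta=B-X$ and $\varrho=2\epsilon K^{-s}$. By Markov's inequality and Gaussian concentration, some realization of $Z$ satisfies

$$
\|Z\|\le2,\quad|\langle Z,E\rangle|\le\frac3{\sqrt m},\quad\|\Pi_LZ\|\ge\frac L{\sqrt m},\quad\frac2t\int_{t/2}^t\|\Delta\|^2\le\varrho^2 .
$$

Fix this realization. For almost every time,

$$
\Xi:=Z-\Delta-\mathcal K^{-1}\dot\Delta\in\partial R_0(B). \tag{16}
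$$

The flow is a gradient flow of a convex function in the norm $\|\cdot\|_{\mathcal K}$, so its speed is nonincreasing [23]. Since $R_0$ is minimized at zero, $\int_0^\infty\|\dot\Delta\|_{\mathcal K}^2\le\frac12\|Y\|^2$. Hence $\|\dot\Delta\|_{\mathcal K}\le C/\sqrt t$ on $[t/2,t]$.

Let $\pi$ be a smooth probability density supported in $(t/2,t)$, with $\pi\le C/t$ and $|\pi'|\le C/t^2$. Call a time *good* if $\|\Delta\|\le1/32$, and put $\bar\Xi=\int_{\rm good}\pi\,\Xi$. We claim that, for $l\in\{0,L\}$,

$$
\|\Pi_l(\bar\Xi-Z)\|\le C\varrho\big(1+(1+l)^{2a}/t\big). \tag{17}
$$

Integration by parts in (16) gives

$$
\int\pi\,\Xi-Z=-\int\pi\,\Delta+\mathcal K^{-1}\int\pi'\Delta .
$$

This yields the bound (17) for the integral over all times. At the other times, (16) gives

$$
\|\Pi_l\Xi\|\le2+\|\Delta\|+C(1+l)^a/\sqrt t\le C\|\Delta\|^2\big(1+(1+l)^{2a}/t\big).
$$

These times contribute at most $C\varrho^2(1+(1+l)^{2a}/t)$, and the claim follows.

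In part 3 we have $\bar\Xi=0$. Then (17) and Step 1 give $K/\sqrt m\le C\varrho$. This is impossible for small $\epsilon$, because $K/\sqrt m\asymp K^{-s}$.

*Step 3: convexity makes the cancellation costly.* A subgradient of a convex function of the singular values shares an ordered singular value decomposition with its base point [19]. So $B=\sum_i\sigma_iu_iv_i^T$ and $\Xi=\sum_i\xi_iu_iv_i^T$, with $\xi_1\ge\xi_2\ge\dots\ge0$.

Let $c_i=\langle E,u_iv_i^T\rangle$, so that $\sum_i|c_i|\le1$. At a good time,

$$
\frac{c_1}4\ge\sigma_1-\|\Delta\|\ge\frac14-2\|\Delta\| ,
$$

which gives $c_1\ge3/4$. Therefore

$$
\langle\Xi,E\rangle=\sum_i\xi_ic_i\ge\xi_1(2c_1-1)\ge\tfrac12\|\Xi\|_{\rm op}.
$$

Integrating this and using (17) with $l=0$, we get

$$
\|\bar\Xi\|_{\rm op}\le2\langle\bar\Xi,E\rangle\le6/\sqrt m+C\varrho .
$$

Next, $\|\Pi_L\bar\Xi\|\le\sqrt{2L+1}\,\|\bar\Xi\|_{\rm op}$. Also $(1+L)^{2a}/t\le C\sqrt L$, because $L\le K^{4a/(4a-1)}$. Applying (17) with $l=L$ gives

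$$
\frac L{\sqrt m}\le C\sqrt L\Big(\frac1{\sqrt m}+\varrho\Big).
$$

For large $n$, this forces $\varrho\ge c\sqrt{L/m}\asymp K^{-s}$, which is a contradiction for small $\epsilon$. ∎
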